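# Near-Optimal Link Recommendations for All Users in Nearly Linear Time under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender can increase the influence of a group of users by suggesting a bounded number of new links that leave the group. For the Linear Threshold Model, where the existing and candidate weights entering each node sum to at most one, Corò, D'Angelo and Velaj gave a $(1-1/e-\epsilon)$-approximation and later a $(1-\epsilon)$-approximation. Both rely on sampling live edges. We show that, for small $\epsilon$, any $(1-\epsilon)$-approximation that accesses the network weights only in this way needs $\Omega(n^2/\epsilon^2)$ steps on some sparse networks with $n$ nodes.

In this paper we break this barrier. In $\tilde O(m+n/\epsilon^2)$ time, where $m$ is the number of edges, we build a randomized sketch of the network. For any group chosen independently of the sketch, it gives a $(1-\epsilon)$-approximation with high probability, in $\tilde O(1/\epsilon^2)$ time per group member and candidate link. Hence, for fixed $\epsilon$, the individual problems of all $n$ users can be solved in total time nearly linear in the input. If the group is known before preprocessing, the ratio $1-\epsilon$ holds even for the increment in influence.

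## 1 Introduction

Suggesting new connections is one of the main ways in which a social platform shapes its own network. The choice of the suggestions determines how far the content of a user can travel, so it is natural to rank links by the influence that they add. This leads to the *Influence Maximization with Augmentation* problem (IMA): given a set of target users, called seeds, add at most $B$ links from the seeds so as to maximize the expected number of users that they reach.

A platform has to solve this problem once for each user or group that it serves. The ratio of an algorithm is therefore only part of its guarantee. Even a linear-time algorithm takes quadratic time when it is run separately for everybody. In this paper we show that, under the Linear Threshold Model, one nearly linear preprocessing step suffices for all users.

### 1.1 Related Work

The *Independent Cascade Model* (ICM) and the *Linear Threshold Model* (LTM) were analyzed by Kempe et al. [2015]. D'Angelo et al. [2019] introduced IMA under ICM and gave a $(1-1/e-\epsilon)$-approximation. Chen et al. [2024] accelerated it by using the reverse sampling technique of Borgs et al. [2014]. Other edge modification problems under LTM were studied by Khalil et al. [2014].

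The closest results to ours concern IMA under LTM. Corò et al. [2019] proved that the objective is monotone and submodular, and derived a $(1-1/e-\epsilon)$-approximation. In the journal version [Corò *et al.*, 2021] they showed that the objective is modular and raised the ratio to $1-\epsilon$ by Monte Carlo estimation. To our knowledge this is the best published guarantee.

Modularity reduces IMA to estimating the influence of single nodes. Since candidate links have different weights, the best link may point to a node of small influence, and such nodes must be estimated accurately too. Chen and Teng [2017] estimate all single-node influences in nearly linear time, but with an error proportional to the *largest* of them. The oracles of Cohen et al. [2014] answer queries quickly, but they are built from a collection of live-edge graphs; the number of samples needed is studied by Sadeh et al. [2020]. Recently, Seddighin [2026] and Zhang [2026] obtained nearly linear time, with ratio $1-1/e-\epsilon$, for the different problem of selecting seeds.

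Our estimator borrows from rare-event simulation. Cloning a trajectory, and killing the clones when they leave their region, is the RESTART method [Villén-Altamirano and Villén-Altamirano, 1991; Dean and Dupuis, 2011]. Cloning self-avoiding walks according to estimates obtained during the computation appears in [Grassberger, 1997; Prellberg and Krawczyk, 2004]. We add a choice of levels and an analysis that give bounded cost and logarithmic relative variance on every LTM network, including networks with cycles.

**Our Contribution** We keep the ratio $1-\epsilon$ of [Corò *et al.*, 2021] and improve the result in two ways (Theorem 1). First, we approximate the optimal increment in $\tilde O(m+|C|+n/\epsilon^2)$ time for every budget, where $C$ is the list of candidate links. Second, after a preprocessing step that does not know the seeds, we approximate the optimal influence of any fixed seed set $A$ in $\tilde O((|A|+|C|)/\epsilon^2)$ time. We then prove three limits. Live-edge sampling alone needs $\Omega(n^2/\epsilon^2)$ steps for a single instance. Exact optimization is $\#P$-hard. Under the OMv conjecture, fast queries on arbitrary seed sets cannot also approximate the increment.

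## 2 Notation and Problem Statement

We recall the diffusion model and then define the problem.

### 2.1 Information Diffusion Model

The network is a directed graph $G=(V,E,w)$ without self-loops, with $n\ge2$ nodes and $m$ edges. The weights are nonnegative and satisfy $\sum_u w_{uv}\le1$ for every $v$. We set $w_{uv}=0$ when $(u,v)\notin E$.

We use the live-edge description of LTM [Kempe *et al.*, 2015]. Independently of the other nodes, each node $v$ *selects* node $u$ with probability $w_{uv}$, and selects nothing with probability $s_v=1-\sum_u w_{uv}$. The influence of a seed set $A$ equals the expected number of nodes reachable from $A$ along the edges $(u,v)$ such that $v$ selects $u$.

Logarithms are in base two, and $\tilde O$ hides factors polylogarithmic in $n$ and in the inverse failure probability. Arithmetic operations and uniform random draws have unit cost. We use the alias method [Vose, 1991]: after $O(d)$ preprocessing time, a distribution on $d$ outcomes can be sampled in $O(1)$ time.

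### 2.2 Problem Statement

An IMA instance on $G$ consists of a nonempty seed set $A$, a budget $B$, and a list $C\subseteq(A\times V)\setminus E$ of candidate links with weights $\bar w_{av}\ge0$ such that

$$\sum_{a:(a,v)\in C}\bar w_{av}\le s_v\qquad\text{for every }v\in V.\tag{1}$$

The problem of Corò et al. [2019] is the case $C=(A\times V)\setminus E$, with the same condition (1). Links that enter $A$ have no effect, so we discard them.

For $S\subseteq C$, let $\sigma(A,S)$ be the influence of $A$ after adding $S$ to $G$. The *increment* of $S$ is $\Delta(A,S)=\sigma(A,S)-\sigma(A,\emptyset)$. We denote by $S^*$ a set of at most $B$ candidates that maximizes $\sigma(A,\cdot)$, and hence also $\Delta(A,\cdot)$. An approximation ratio for $\Delta$ implies the same ratio for $\sigma$.

## 3 Approximation for IMA under LTM

In this section we express the objective through paths and derive the main theorem from an estimation result, which is proved in Section 4.

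A *path* is a sequence $\gamma=(x_0,\dots,x_k)$ of distinct nodes, $k\ge0$, with weight $w(\gamma)=\prod_{i=1}^k w_{x_ix_{i-1}}$. Thus paths run against the direction of the edges. We write $\gamma y$ for $\gamma$ extended by a node $y\notin\gamma$.

The *walk* of a node $u$ starts at $u$ and repeatedly moves to the node selected by the current one. It stops when the current node selects nothing or selects a node already met. The walk of $x_0$ begins with $\gamma$ with probability $w(\gamma)$. Moreover, $u$ is reachable from $A$ exactly when its walk meets $A$. This description is standard [Chen *et al.*, 2010; Goyal *et al.*, 2011]. We use three quantities:

1. $q(u,v)$ is the total weight of the paths from $u$ to $v$, that is, the probability that the walk of $u$ contains $v$.
2. $\rho(v)=\sum_u q(u,v)$ is the influence of $v$. It lies in $[1,n]$.
3. $\rho_A(v)$ is the total weight of the paths that end at $v$ and avoid $A$. For $v\notin A$, it is the influence of $v$ in the graph $G-A$ obtained by deleting $A$.

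Part (a) of the next lemma is the modularity property of [Corò *et al.*, 2021], which we reprove for completeness. Part (b) allows the preprocessing to ignore the seeds.

**Lemma 1.** *For every instance and every $S\subseteq C$:*

*(a)* $\Delta(A,S)=\sum_{(a,v)\in S}\bar w_{av}\,\rho_A(v)$;

*(b)* $\sum_{(a,v)\in S}\bar w_{av}\,\rho(v)\le\sigma(A,S)$.

*Proof.* Cut each walk at its first node in $A$. This shows that $\sigma(A,S)$ is the total weight, in the augmented graph, of the paths whose last node, and no other, is in $A$. Such a path can use a link of $S$ only in its last step. The paths that use no new link contribute $\sigma(A,\emptyset)$, and those that use $(a,v)$ contribute $\bar w_{av}\rho_A(v)$. This proves (a).

For a path $\gamma$ from $u$ to $v$, the product $w(\gamma)s_v$ is the probability that, in $G$, the walk of $u$ equals $\gamma$ and $v$ selects nothing. For fixed $u$ these events are disjoint. Summing over all paths that meet $A$ gives

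$$\sum_v s_v\big(\rho(v)-\rho_A(v)\big)\le\sigma(A,\emptyset).$$

By (1), $\sum_{(a,v)\in S}\bar w_{av}(\rho(v)-\rho_A(v))\le\sigma(A,\emptyset)$. Adding (a) proves (b). □

We can now state the main result. Given a failure probability $\delta$, let $\Lambda=\log n\cdot\log(n/\delta)$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $P=m\log n+n\Lambda(\epsilon^{-2}+\log n)$. The following hold for IMA under LTM, with worst-case running times.*

*(i) Given $G$ and an instance $(A,C,B)$, one can compute in $O(P+|C|)$ time a set $S$ of at most $B$ candidates such that, with probability at least $1-\delta$,*
$$\Delta(A,S)\ge(1-\epsilon)\,\Delta(A,S^*).$$

*(ii) Given only $G$, one can build in $O(P)$ time a sketch of size $O(n\Lambda\epsilon^{-2})$ that answers any instance $(A,C,B)$ in time*
$$O\big((|A|+|C|)\,\Lambda\,\epsilon^{-2}\log(2|A|)\big).$$
*For each fixed $A$, with probability at least $1-\delta$, the answer $S$ satisfies*
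$$\sigma(A,S)\ge(1-\epsilon)\,\sigma(A,S^*)$$
*simultaneously for all budgets and all weighted candidate lists that obey (1).*

The proof rests on the following estimation theorem.

**Theorem 2.** *Let $\eta,\delta\in(0,1)$. In $O(m\log n+n\Lambda(\eta^{-2}+\log n))$ time one can build a sketch of size $O(n\Lambda\eta^{-2})$ that defines numbers $\tilde\rho_A(v)\ge0$, for $A\subseteq V$ and $v\in V$, with these properties.*

*(a) For each fixed $A$, with probability at least $1-\delta$, all nodes $v$ satisfy $|\tilde\rho_A(v)-\rho_A(v)|\le\eta\,\rho(v)$.*

*(b) All values $\tilde\rho_\emptyset(v)$ are computed during the construction. For $A\ne\emptyset$ and $H\subseteq V$, the values $\tilde\rho_A(v)$, $v\in H$, can be computed in $O((|A|+|H|)\Lambda\eta^{-2}\log(2|A|))$ time.*

For $A=\emptyset$, Theorem 2 gives the influence of every node with relative error $\eta$.

*Proof of Theorem 1.* Let $\eta=\epsilon/2$. In both parts we obtain an estimate $z_v\ge0$ of $\rho_A(v)$ and give each candidate $(a,v)$ the score $\bar w_{av}z_v$. We return the $\min\{B,|C|\}$ candidates of highest score, found in $O(|C|)$ time by selection. The answer $S$ maximizes the total score $\tilde\Delta$ over all feasible sets.

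For (i), apply Theorem 2 to $G-A$ with the empty seed set. (If $G-A$ has fewer than two nodes, the exact values are trivial.) With probability at least $1-\delta$, we have $|z_v-\rho_A(v)|\le\eta\rho_A(v)$ for all $v\notin A$. By Lemma 1(a), every feasible $S'$ then satisfies $|\tilde\Delta(S')-\Delta(A,S')|\le\eta\Delta(A,S^*)$. Since $\tilde\Delta(S)\ge\tilde\Delta(S^*)$, we get $\Delta(A,S)\ge(1-2\eta)\Delta(A,S^*)$.

For (ii), apply Theorem 2 to $G$. Let $H$ be the set of nodes entered by a candidate, and let $z_v=\tilde\rho_A(v)$. The event in Theorem 2(a) does not depend on $C$ or $B$. On this event, Lemma 1 gives, for every feasible $S'$,

$$|\tilde\Delta(S')-\Delta(A,S')|\le\eta\sum_{(a,v)\in S'}\bar w_{av}\rho(v)\le\eta\,\sigma(A,S^*).$$

Hence $\Delta(A,S)\ge\Delta(A,S^*)-2\eta\,\sigma(A,S^*)$. Adding $\sigma(A,\emptyset)$ to both sides concludes the proof. □

Applying part (ii) with failure probability $\delta/n$ and taking a union bound gives the next corollary.

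**Corollary 1.** *Suppose that each user $a\in V$ has a separate instance $(\{a\},C_a,B_a)$ on $G$. With probability at least $1-\delta$, all $n$ instances can be solved within a factor $1-\epsilon$ of their optimal influence in total time*
$$O\Big(m\log n+n\Lambda\log n+\big(n+\textstyle\sum_a|C_a|\big)\Lambda\,\epsilon^{-2}\Big).$$

## 4 Improving the Running Time

We now prove Theorem 2. A walk from a uniformly random node meets $v$ with probability $\rho(v)/n$, so plain sampling spends its time on influential nodes and rarely sees the others. We replace it with a branching process that visits every node a constant number of times on average.

### 4.1 Two Inequalities on Influence

The first inequality will control the variance of the process, and the second its cost. The first is the LTM counterpart of a familiar consequence of Harris' inequality under ICM.

**Lemma 2.** *For all nodes $x,v,y$:*

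*(a)* $\rho(x)\,q(x,v)\le\rho(v)$;

*(b)* $\sum_{z}w_{yz}\,\rho(z)\le2\rho(y)$.

*Proof.* (a) Fix a node $u$. For a path $\beta$ from $x$ to $v$, let $E_\beta$ be the event that the walk of $x$ begins with $\beta$. Let $F_\beta$ be the event that the walk of $u$ meets some node of $\beta$. The first event is determined by the selections of the nodes in $\beta$. The second is determined by the selections of the nodes outside $\beta$. They are therefore independent. Since $x\in\beta$, we have $\mathbf P(F_\beta)\ge q(u,x)$.

If both events occur, the walk of $u$ enters $\beta$ and follows it to $v$. The events $E_\beta$ are disjoint, so

$$q(u,v)\ge\sum_\beta w(\beta)\,q(u,x)=q(u,x)\,q(x,v).$$

Summing over $u$ proves (a).

(b) A path that ends at $z$ and contains $y$ can be cut at $y$. Therefore

$$\rho(z)\le\rho_{\{y\}}(z)+\rho(y)\,q(y,z).\tag{2}$$

Classifying the paths that end at $y$ by their last step gives $\sum_z w_{yz}\rho_{\{y\}}(z)=\rho(y)-1$. Also, $q(y,z)w_{yz}$ is the probability that the walk of $y$ contains $z$ and $z$ selects $y$. In that case $z$ is the last node of the walk, so these events are disjoint and $\sum_z q(y,z)w_{yz}\le1$. Multiplying (2) by $w_{yz}$ and summing over $z$ proves (b). □

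### 4.2 The Branching Process

Let $L=\lceil\log n\rceil$, and fix a *level function* $\ell:V\to\{0,\dots,L\}$. Eventually $2^{\ell(v)}$ will be within a constant factor of $\rho(v)$. Define the rates

$$r_\emptyset(y,k)=2^{-k}\quad\text{for }\ell(y)\le k\le L,$$
$$r_x(y,k)=2^{\ell(x)-k}\,w_{yx}\quad\text{for }\ell(y)\le k<\ell(x),$$

and let all other rates be zero. A *tour* is one execution of Algorithm 1. Every draw uses fresh randomness.

**Algorithm 1** One tour.

```
 1: SPLIT(empty sequence, r_∅)

 2: procedure SPLIT(γ, r)
 3:     T := ⌈ Σ_{y,k} r(y,k) ⌉
 4:     repeat T times                          (each repetition is a trial)
 5:         draw (y,k) with probability r(y,k)/T, or nothing otherwise
 6:         if (y,k) was drawn and y ∉ γ then VISIT(γy, k)

 7: procedure VISIT(γ, j)
 8:     x := last node of γ
 9:     if j = ℓ(x) then mark this visit and call SPLIT(γ, r_x)
10:     draw y with probability w_{yx}, or nothing otherwise
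11:     if y was drawn and y ∉ γ and ℓ(y) ≤ j then VISIT(γy, j)
```

We call an execution of VISIT$(\gamma,j)$ a *visit of rank $j$ at $x$*, where $x$ is the last node of $\gamma$. It always satisfies $\ell(x)\le j\le L$. Nested calls have longer paths, so a tour terminates. A *step* is a visit or a trial. Our basic estimator is

$$X_A(v)=2^{\ell(v)}\cdot\#\{\text{marked visits at }v\text{ whose path avoids }A\}.$$

**Lemma 3.** *We have $\mathbf E[X_A(v)]=\rho_A(v)$. If $2^{\ell(x)}\ge\rho(x)$ for all $x$, then a tour makes in expectation at most $2$ visits at each node and at most $9n$ steps.*

*Proof.* We claim that, for every path $\gamma$ ending at $x$ and every $j$ with $\ell(x)\le j\le L$,

$$\mathbf E[\text{number of calls VISIT}(\gamma,j)]=2^{-j}w(\gamma).\tag{3}$$

For paths with one node this follows from the definition of $r_\emptyset$. Assume (3) for $\gamma$, and consider $\gamma y$ with a rank $j\ge\ell(y)$. There are two cases.

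1. If $j\ge\ell(x)$, the call can only come from line 11 of VISIT$(\gamma,j)$. Its expected count is $2^{-j}w(\gamma)w_{yx}$.
2. If $j<\ell(x)$, it can only come from line 9 of VISIT$(\gamma,\ell(x))$. Its expected count is $2^{-\ell(x)}w(\gamma)\,r_x(y,j)=2^{-j}w(\gamma)w_{yx}$.

This proves (3). Taking $j=\ell(v)$ and summing over the paths that end at $v$ and avoid $A$ gives the first statement.

Now assume that $2^{\ell(x)}\ge\rho(x)$ for all $x$. By (3), the expected number of visits at $x$ is $\sum_{j=\ell(x)}^L2^{-j}\rho(x)\le2$. The expected number of marked ones is $2^{-\ell(x)}\rho(x)\le1$. Each marked visit at $x$ directly makes at most $1+\sum_y2^{\ell(x)-\ell(y)+1}w_{yx}$ trials. By Lemma 2(b), the expected total number of these trials is at most

$$n+\sum_y2^{1-\ell(y)}\sum_xw_{yx}\,\rho(x)\le n+4\sum_y2^{-\ell(y)}\rho(y)\le5n.$$

Line 1 makes at most $2n$ further trials, and the expected number of visits is at most $2n$. □

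Paths can have up to $n$ nodes. The next lemma shows that the variance depends instead on the number of ranks.

**Lemma 4.** *Let $M=\max_x2^{\ell(x)}q(x,v)$. Then $\operatorname{Var}X_A(v)\le2(L+1)\,M\,\rho_A(v)$.*

*Proof.* Let $Y(\gamma,j)$ be the contribution to $X_A(v)$ of a call VISIT$(\gamma,j)$, including all nested calls, and let $\phi(\gamma,j)$ be its mean. Throughout, $x$ is the last node of $\gamma$. Both inductions below go from longer paths to shorter ones. Their base case is a path with $n$ nodes, which has no nested visits.

We first prove that $\phi(\gamma,j)\le M$. Let $I(\gamma)=1$ if $x=v$ and $\gamma$ avoids $A$, and let $I(\gamma)=0$ otherwise. By Algorithm 1,

$$\begin{aligned}\phi(\gamma,j)={}&\mathbf 1_{j=\ell(x)}\Big(2^jI(\gamma)+\sum_{y\notin\gamma}\ \sum_{k=\ell(y)}^{j-1}2^{j-k}w_{yx}\,\phi(\gamma y,k)\Big)\\&+\sum_{y\notin\gamma,\ \ell(y)\le j}w_{yx}\,\phi(\gamma y,j).\end{aligned}\tag{4}$$

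Let $\Phi(\gamma)=\sum_{j=\ell(x)}^L2^{-j}\phi(\gamma,j)$. Multiply (4) by $2^{-j}$ and sum over $j$. For each $y\notin\gamma$, every rank between $\ell(y)$ and $L$ appears exactly once: those below $\ell(x)$ in the first line, and the others in the second. Thus

$$\Phi(\gamma)=I(\gamma)+\sum_{y\notin\gamma}w_{yx}\,\Phi(\gamma y).$$

Unrolling this identity expresses $\Phi(\gamma)$ as the total weight of a set of paths from $x$ to $v$. Hence $\Phi(\gamma)\le q(x,v)$, and so

$$\phi(\gamma,\ell(x))\le2^{\ell(x)}q(x,v)\le M.$$

If $j>\ell(x)$, only the second line of (4) remains. Its coefficients sum to at most one, so $\phi(\gamma,j)\le M$ follows by induction.

We next prove that

$$\mathbf E[Y(\gamma,j)^2]\le2(j+1)\,M\,\phi(\gamma,j).\tag{5}$$

Write $Y(\gamma,j)=Y_1+Y_2$, where $Y_1$ comes from line 9 and $Y_2$ from lines 10–11. These variables are independent, and their means satisfy $\mu_1+\mu_2=\phi(\gamma,j)\le M$.

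The variable $Y_1$ is a nonnegative constant plus the contributions of a fixed number of independent trials. A trial starts at most one visit, of rank at most $j-1$. By induction, its contribution $Z$ satisfies $\operatorname{Var}Z\le\mathbf E[Z^2]\le2jM\,\mathbf E[Z]$. Therefore $\operatorname{Var}Y_1\le2jM\mu_1$. Again by induction, $\mathbf E[Y_2^2]\le2(j+1)M\mu_2$. It follows that

$$\begin{aligned}\mathbf E[Y(\gamma,j)^2]&=\operatorname{Var}Y_1+(\mu_1^2+2\mu_1\mu_2)+\mathbf E[Y_2^2]\\&\le2jM\mu_1+2M\mu_1+2(j+1)M\mu_2,\end{aligned}$$

which is (5).

Finally, $X_A(v)$ is the sum of the contributions of the independent trials of line 1. By (5), the variance of each is at most $2(L+1)M$ times its mean. These means sum to $\rho_A(v)$ by Lemma 3. □

### 4.3 Building the Sketch

A good level function depends on $\rho$, which is what we want to estimate. We find one by successive refinement. For $0\le t\le L$, let $\rho^{(t)}(v)=\max\{\rho(v),2^t\}$. We say that $\ell$ is *$t$-valid* if

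$$\rho^{(t)}(v)\le2^{\ell(v)}\le4\rho^{(t)}(v)\qquad\text{for all }v.$$

Given $\eta,p\in(0,1)$, let $K=\lceil64(L+1)/\eta^2\rceil$, and let $R$ be the least odd integer with $R\ge8\ln(n/p)$. An *$(\ell,\eta,p)$-sketch* consists of $R$ independent *batches*, each made of $K$ independent tours. A batch is interrupted and emptied as soon as it exceeds $144nK$ steps.

The *value* of a batch for $(A,v)$ is zero if the batch was emptied, or has more than $64K$ visits at $v$, or has more than $64K|A|$ visits at nodes of $A$. Otherwise it is the average of $X_A(v)$ over its tours. We define $\tilde\rho_A(v)$ as the median of the $R$ values.

**Lemma 5.** *An $(\ell,\eta,p)$-sketch has size $O(nKR)$. It can be built, together with all values $\tilde\rho_\emptyset(v)$, in $O(m+nKR)$ time. For $A\neq\emptyset$, the values $\tilde\rho_A(v)$, $v\in H$, can be computed in $O((|A|+|H|)KR\log(2|A|))$ time. If $\ell$ is $t$-valid and $A\subseteq V$ is fixed, then with probability at least $1-p$,*
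$$|\tilde\rho_A(v)-\rho_A(v)|\le\eta\,\rho^{(t)}(v)\qquad\text{for all }v.$$

*Proof. Accuracy.* By validity and Lemma 2(a), every $x$ satisfies

$$2^{\ell(x)}q(x,v)\le4\max\{\rho(x)q(x,v),\,2^t\}\le4\rho^{(t)}(v).$$

Lemma 4 then gives $\operatorname{Var}X_A(v)\le8(L+1)\rho^{(t)}(v)^2$.

Imagine running a batch to completion. By Chebyshev's inequality, its average has error above $\eta\rho^{(t)}(v)$ with probability at most $1/8$. By Lemma 3 and Markov's inequality, the three size limits are exceeded with probabilities at most $1/16$, $1/32$ and $1/32$. So the value of a batch is inaccurate with probability at most $1/4$. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-R/8}\le p/n$. A union bound over $v$ gives the claim.

*Construction.* We prepare alias tables for line 10 and for the node $y$ drawn in line 5. The probability of $y$ in line 5 is a geometric sum, so all these tables take $O(n+m)$ time. Given $y$, the difference $k-\ell(y)$ follows one of $L+1$ truncated geometric distributions, whose tables take $O(L^2)=O(n)$ time. We keep the current path on a stack and record its nodes in a bit array. Each step then takes $O(1)$ time, and each batch takes $O(nK)$ time. Counting the marked visits gives all values $\tilde\rho_\emptyset(v)$.

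*Queries.* The visits of a batch form a forest under nesting. The path of a visit lists the nodes of its ancestors, followed by its own node. Number the visits in the order in which they start. Each visit and its descendants then occupy an interval of numbers. For every node we store the number of its visits and their sorted list, with intervals and marks. The path of a visit avoids $A$ exactly when its number is outside all the intervals stored at nodes of $A$.

For each batch we first check the size limits. If the limit for $A$ is respected, we merge the $|A|$ lists and scan the result. This takes $O(K|A|\log(2|A|))$ time and represents the union of the intervals by a sorted array of at most $64K|A|$ disjoint intervals. We cut the array into at most $64K$ blocks of at most $|A|$ intervals.

For each $v\in H$ that respects its limit, a linear merge assigns its at most $64K$ visits to blocks. A binary search inside the block then decides whether each visit is covered. This costs $O(K\log(2|A|))$ per node. The medians are found by linear-time selection. □

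*Proof of Theorem 2.* Let $p=\delta/(L+1)$. The constant function $\ell\equiv L$ is $L$-valid, because $\rho(v)\le n\le2^L$. For $t=L,L-1,\dots,1$, build a fresh $(\ell,1/6,p)$-sketch and replace $\ell$ by

$$\ell'(v)=\min\Big\{L,\ \big\lceil\log\big(\tfrac32\,g(v)\big)\big\rceil\Big\},\qquad g(v)=\max\{\tilde\rho_\emptyset(v),\,2^{t-1}\}.$$

Suppose that $\ell$ is $t$-valid and that the accuracy event of Lemma 5 holds for the empty set. Since $\rho^{(t)}\le2\rho^{(t-1)}$, we have $|g(v)-\rho^{(t-1)}(v)|\le\rho^{(t-1)}(v)/3$. Hence

$$\rho^{(t-1)}(v)\le\tfrac32\,g(v)\le2\rho^{(t-1)}(v).$$

Rounding up to a power of two loses at most a factor of two. The cap at $L$ preserves the lower bound, because $\rho^{(t-1)}(v)\le2^L$. So $\ell'$ is $(t-1)$-valid.

After these $L$ rounds, $\ell$ is $0$-valid with probability at least $1-Lp$. We then build and keep a fresh $(\ell,\eta,p)$-sketch. Since $\rho^{(0)}=\rho$, Lemma 5 gives (a), with total failure probability at most $(L+1)p=\delta$.

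Each of the first $L$ sketches has $KR=O(\Lambda)$, and the last has $KR=O(\Lambda\eta^{-2})$. The time and space bounds of Lemma 5 hold for every level function, valid or not. They give the remaining claims. □

## 5 Lower Bounds

We first show that Theorem 1 cannot be obtained by a better analysis of live-edge sampling. A *sampling algorithm* knows the whole instance except for the weights of $E$. In one *draw*, it names a node and receives an independent sample of that node's selection. This covers methods that use the weights of $E$ only to generate live-edge graphs or reverse reachable sets. Algorithm 1 is outside this class, because its rates $r_x$ use the weights directly.

**Theorem 3.** *Let $n=3N$ with $N\ge9$, and let $0<\epsilon\le1/20$. Suppose that a sampling algorithm makes at most $T$ draws and, with probability at least $2/3$, approximates $\sigma(A,S^*)$ within $1-\epsilon$ by the set it returns, on every instance with $n$ nodes, fewer than $n$ edges, and $|A|=B=1$. Then $T\ge n^2/(8100\,\epsilon^2)$.*

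*Proof.* Take an isolated seed $a$, nodes $x_1,\dots,x_N$ and $y_1,\dots,y_N$, and $N-1$ leaves. Node $x_1$ has an edge of weight $1$ to each leaf. For $i<N$, there is an edge $(x_{i+1},x_i)$ of weight $1-1/N$. For $i\le N$, there is an edge $(y_i,x_i)$ of weight $p_i\le1/N$. The candidates are the links $(a,y_i)$, each of weight $1$.

By induction $\rho(x_i)=N$ for all $i$, so adding $(a,y_i)$ gives influence $2+Np_i$. In the network $G_0$, all $p_i$ equal $1/(2N)$. The network $G_i$ differs from it only in that $p_i=(1+10\epsilon)/(2N)$. Since $(1-\epsilon)(5/2+5\epsilon)>5/2$, the only acceptable answer on $G_i$ is $(a,y_i)$.

Run the algorithm on $G_0$. Fewer than $N/3$ nodes $x_i$ receive more than $3T/N$ draws in expectation. Fewer than $N/3$ candidates are returned with probability above $3/N$. Fix an index $i$ of neither kind.

Only draws at $x_i$ distinguish $G_0$ from $G_i$. For one such draw, the Kullback–Leibler divergence of the law under $G_0$ with respect to the law under $G_i$ is at most

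$$-\frac1{2N}\ln(1-100\epsilon^2)\le\frac{200\,\epsilon^2}{3N}.$$

The first expression is exact for $i<N$. For $i=N$ two outcomes are merged, which cannot increase the divergence. By the chain rule, the divergence between the two executions is at most $200\epsilon^2T/N^2$. By Pinsker's inequality, their total variation distance is at most $10\epsilon\sqrt T/N$.

The probabilities of returning $(a,y_i)$ differ by at least $2/3-3/N\ge1/3$. Therefore $T\ge N^2/(900\epsilon^2)$. □

Next, the error $\epsilon$ cannot be removed. We use the fact that computing $\rho(v)$ is $\#P$-hard for rational weights [Chen *et al.*, 2010].

**Proposition 1.** *Finding an optimal solution to IMA under LTM is $\#P$-hard under polynomial-time Turing reductions, even if $|A|=B=1$.*

*Proof.* Given $G$ and $v$, delete the edges entering $v$. This does not change $\rho(v)$. Add an isolated seed $a$ and a disjoint star with unit weights whose center $v'$ has influence $n$. The candidates are $(a,v)$ with weight $1$ and $(a,v')$ with weight $\tau\in[0,1]$.

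An optimal solution certifies either $\rho(v)\ge\tau n$ or $\rho(v)\le\tau n$. The value $\rho(v)$ is a multiple of $1/D$, where $D$ is the product of the denominators of the weights. Binary search on $\tau$ thus finds it with $O(\log(nD))$ calls. □

Finally, the two parts of Theorem 1 are unlikely to be achievable together. The Online Matrix-Vector (OMv) conjecture has the following consequence [Henzinger *et al.*, 2015]. For any constant $c>0$, no algorithm can preprocess an $N\times N$ Boolean matrix $Q$ in polynomial time and then compute $N$ Boolean products $\alpha^\top Q\beta$, presented online, in total time $O(N^{3-c})$ with error probability at most $1/3$.

**Proposition 2.** *Under the OMv conjecture, no data structure built from $G$ in polynomial time answers each instance in $(|A|+|C|)\,n^{o(1)}$ time and achieves at least half of the optimal increment with probability at least $2/3$.*

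*Proof.* Take an isolated node $a$ and two stars with unit weights, whose centers $h$ and $v'$ have influence $9N^2(N+1)$ and $3(N+1)$, respectively. Add nodes $x_1,\dots,x_N$, $y_1,\dots,y_N$ and $v$. Add the edges $(x_i,h)$ of weight $1/N$, the edges $(y_j,x_i)$ of weight $1/N$ whenever $Q_{ij}=1$, and the edges $(v,y_j)$ of weight $1$. The network has $O(N^3)$ nodes.

Given $\alpha$ and $\beta$, let $A=\{a\}\cup\{x_i:\alpha_i=0\}\cup\{y_j:\beta_j=0\}$. Let $B=1$, and let the candidates be $(a,v)$ and $(a,v')$, both of weight $1$. If $\alpha^\top Q\beta=0$, then $\rho_A(v)\le N+1$. Otherwise some path $(h,x_i,y_j,v)$ of weight $1/N^2$ avoids $A$, and so $\rho_A(v)\ge9(N+1)$. In both cases $\rho_A(v')=3(N+1)$.

A solution with at least half of the optimal increment therefore chooses $(a,v)$ exactly when the product is $1$. Taking the majority over $O(\log N)$ independent copies of the structure answers all $N$ queries in $N^{2+o(1)}$ time with error probability at most $1/3$. This contradicts the conjecture. □

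## 6 Conclusions and Future Work

We showed that IMA under LTM can be approximated within $1-\epsilon$ in nearly linear time, and that one sketch of the network serves all of its users. Algorithms based only on live-edge sampling need quadratic time for a single user. Our results are theoretical: we did not optimize the constants or evaluate the algorithm experimentally.

Proposition 2 uses large seed sets. It remains open whether a nearly linear sketch can approximate the optimal increment for every single user. Another question is whether Theorem 1(i) can be achieved by a deterministic algorithm with a similar running time.

## References

[Borgs *et al.*, 2014] Christian Borgs, Michael Brautbar, Jennifer Chayes, and Brendan Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[Chen and Teng, 2017] Wei Chen and Shang-Hua Teng. Interplay between social influence and network centrality: A comparative study on Shapley centrality and single-node-influence centrality. In *WWW*, 2017. Full version: arXiv:1602.03780.

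[Chen *et al.*, 2010] Wei Chen, Yifei Yuan, and Li Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97, 2010.

[Chen *et al.*, 2024] Xiaolong Chen, Yifan Song, and Jing Tang. Link recommendation to augment influence diffusion with provable guarantees. In *WWW*, 2024.

[Cohen *et al.*, 2014] Edith Cohen, Daniel Delling, Thomas Pajor, and Renato F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. In *CIKM*, pages 629–638, 2014.

[Corò *et al.*, 2019] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Recommending links to maximize the influence in social networks. In *IJCAI*, pages 2195–2201, 2019.

[Corò *et al.*, 2021] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Link recommendation for social influence maximization. *ACM TKDD*, 15(6), 2021.

[D'Angelo *et al.*, 2019] Gianlorenzo D'Angelo, Lorenzo Severini, and Yllka Velaj. Recommending links through influence maximization. *Theor. Comput. Sci.*, 2019.

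[Dean and Dupuis, 2011] Thomas Dean and Paul Dupuis. The design and analysis of a generalized RESTART/DPR algorithm for rare event simulation. *Ann. Oper. Res.*, 189, 2011.

[Goyal *et al.*, 2011] Amit Goyal, Wei Lu, and Laks V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, pages 211–220, 2011.

[Grassberger, 1997] Peter Grassberger. Pruned-enriched Rosenbluth method: Simulations of θ polymers of chain length up to 1 000 000. *Phys. Rev. E*, 56, 1997.

[Henzinger *et al.*, 2015] Monika Henzinger, Sebastian Krinninger, Danupon Nanongkai, and Thatchaphol Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

[Kempe *et al.*, 2015] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

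[Khalil *et al.*, 2014] Elias B. Khalil, Bistra Dilkina, and Le Song. Scalable diffusion-aware optimization of network topology. In *KDD*, pages 1226–1235, 2014.

[Prellberg and Krawczyk, 2004] Thomas Prellberg and Jarosław Krawczyk. Flat histogram version of the pruned and enriched Rosenbluth method. *Phys. Rev. Lett.*, 92, 2004.

[Sadeh *et al.*, 2020] Gal Sadeh, Edith Cohen, and Haim Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[Seddighin, 2026] Saeed Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[Villén-Altamirano and Villén-Altamirano, 1991] Manuel Villén-Altamirano and José Villén-Altamirano. RESTART: A method for accelerating rare event simulations. In *13th International Teletraffic Congress*, 1991.

[Vose, 1991] Michael D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.*, 17(9), 1991.

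[Zhang, 2026] Zhijie Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
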